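# The Rate of Convergence of the SOR Method for a Prescribed Spectrum

Claude

*Autonomous unpublished manuscript*

Let $G$ be a real symmetric positive semidefinite $n\times n$ matrix with unit diagonal, rank at least two, and nullity $t$. Dax proved that, for a suitable relaxation parameter, the SOR convergence factor satisfies $|\eta|^2\le 1-1/(\kappa c)$. Here $\kappa$ is the condition number of $G$ and $c=2+\log_2 n$. We improve both factors, for every ordering of the equations. The logarithm is replaced by an explicit function $c_G<c$ of the eigenvalues, which can stay bounded as the rank grows. In addition, $\kappa$ can be replaced by $7(t+1)\sqrt{\kappa\kappa_2}$, where $\kappa_2$ is the ratio of the largest eigenvalue to the second smallest nonzero one. The parameter that achieves this is real when $t=0$ and may be complex otherwise. For $t\le1$, the resulting bounds on the number of iterations needed to halve the error are optimal, up to absolute constants, for every prescribed spectrum. In particular, when $t=1$ the worst case has order $c_G\kappa$ for real parameters and $c_G\sqrt{\kappa\kappa_2}$ for complex ones.

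## 1. Introduction

Consider a linear system

$$Gx=b,\tag{1}$$

where $G\in\mathbb R^{n\times n}$ is symmetric and positive semidefinite with a positive diagonal. Diagonal scaling does not affect the successive overrelaxation (SOR) method, so we assume that $G=I-L-L^T$ with $L$ strictly lower triangular. The eigenvalues $0\le\mu_1\le\dots\le\mu_n=\alpha$ of $G$ then sum to $n$. Let $r\ge2$ be the rank of $G$ and $t=n-r\ge0$ its nullity. Let $\beta\le\beta_2$ be the two smallest nonzero eigenvalues, counted with multiplicity, and put $\kappa=\alpha/\beta$ and $\kappa_2=\alpha/\beta_2$.

The SOR iteration is

$$x_k=x_{k-1}+w(I-wL)^{-1}(b-Gx_{k-1}).\tag{2}$$

A *real parameter* is a number $0<w<2$, and a *complex parameter* is any point of the disc $|w-1|<1$. With $\tau=2/w-1$, these conditions read $\tau>0$ and $\operatorname{Re}\tau>0$.

Write $G=AA^T$ with $A=V\Lambda^{1/2}$, where $\Lambda=\operatorname{diag}(\beta,\beta_2,\dots,\alpha)$ and the columns $v_1,\dots,v_r$ of $V$ are real orthonormal eigenvectors. The iteration matrices of SOR and of the related Kaczmarz method are

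$$H_w=I-w(I-wL)^{-1}G,\qquad F_w=I-wA^T(I-wL)^{-1}A.$$

The eigenvalues of $H_w$ other than $1$ are those of $F_w$ [2], so the convergence factor is $|\eta|=\rho(F_w)$. If $\hat x$ solves (1), then $A^T(x_k-\hat x)=F_w^kA^T(x_0-\hat x)$. Hence

$$k_w=\min\{k:\|F_w^k\|\le1/2\}$$

is the number of iterations needed to halve the error in the energy seminorm from every starting point. When $w$ is complex, the real part of $x_k$ is at least as accurate as $x_k$.

*Remark 1.* Norms are Euclidean or spectral. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

Dax [2], extending Oswald's estimate for definite matrices [8], showed that some real parameter gives

$$|\eta|^2\le1-\frac1{\kappa c},\qquad c=2+\log_2n.\tag{3}$$

Oswald and Zhou [9, 10] obtained a multiple of $\ln r$ in place of $\log_2n$, and Yu and Diakonikolas [13] recently gave explicit constants for $w=1$. The examples in [8] show that the logarithm cannot simply be dropped. All these bounds give iteration counts that are linear in $1/\beta$. We ask what can be deduced from the whole spectrum of $G$.

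The answer involves the quantities

$$\Phi=\frac2\pi\sum_{1\le j\le n/2}\frac{\mu_{n+1-j}-\mu_j}{2j-1},\qquad \Gamma=\alpha+\Phi,\qquad c_G=\frac\Gamma\alpha.\tag{4}$$

A classical inequality for triangular truncation first shows that the real parameter $w=2/(1+\Gamma)$ gives

$$|\eta|^2\le1-\frac1{\kappa c_G},\qquad c_G\le2+\frac1\pi\ln\frac n\alpha\le 2+\frac1\pi\ln r.\tag{5}$$

Our main upper bound changes the dependence on $\beta$. There is a parameter, real if $t=0$ and possibly complex otherwise, for which

$$|\eta|^2\le1-\frac1{7(t+1)\,c_G\sqrt{\kappa\kappa_2}}.\tag{6}$$

For example, suppose that $t\le1$ and $\beta_2=\alpha$. Then $c_G<2$ and $\kappa_2=1$, so the count $O(\kappa\log n)$ implied by (3) becomes $O(\sqrt\kappa)$.

We then prove matching lower bounds. Fix any spectrum with $t\le1$, and take the maximum of $\min_wk_w$ over all real symmetric matrices with unit diagonal and this spectrum. Up to absolute constants, the result is as follows.

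| | real parameters | complex parameters |
|---|---|---|
| $t=0$ | $c_G\sqrt{\kappa\kappa_2}$ | $c_G\sqrt{\kappa\kappa_2}$ |
| $t=1$ | $c_G\,\kappa$ | $c_G\sqrt{\kappa\kappa_2}$ |

Thus a single zero eigenvalue changes the worst case of real SOR, and a complex parameter removes its effect.

Section 2 writes $F_w$ as a Cayley transform. Section 3 proves (5) and (6), and Section 4 constructs the slowly converging matrices. Section 5 compares the results with earlier work and lists what remains open.

## 2. Iteration Matrices and Their Cayley Transforms

Let $S=L^T-L$. This matrix is skew-symmetric, with entries $S_{jl}=\operatorname{sgn}(j-l)G_{jl}$. Put $T=\tau I+S$. Then $(2/w)(I-wL)=T+G$, so

$$F_w=I-2A^T(T+G)^{-1}A.\tag{7}$$

**Lemma 2.** *Let $\operatorname{Re}\tau>0$. Then $Z=(A^TT^{-1}A)^{-1}$ exists,*

$$F_w=I-2(Z+I)^{-1},\tag{8}$$

*and $\|F_w\|\le1$. For every unit vector $y\in\mathbb C^r$, there is an $x\in\mathbb C^n$ such that*

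$$A^Tx=y,\qquad Tx\in\operatorname{Range}(G),\qquad z:=y^*Zy=x^*Tx.\tag{9}$$

*In particular, $x^*Gx=1$ and $\operatorname{Re}z=(\operatorname{Re}\tau)\|x\|^2>0$.*

*Proof.* Since $\operatorname{Re}x^*Tx=(\operatorname{Re}\tau)\|x\|^2$ for all $x$, the matrix $T$ is invertible. Also,

$$\operatorname{Re}y^*A^TT^{-1}Ay=(\operatorname{Re}\tau)\|T^{-1}Ay\|^2>0$$

for $y\ne0$, so $Z$ exists. The vector $x=T^{-1}AZy$ satisfies (9) and $(T+G)x=A(Z+I)y$. Hence $A^T(T+G)^{-1}A(Z+I)y=y$, and (8) follows from (7). Finally, $\operatorname{Re}z>0$ gives $\|(Z-I)y\|\le\|(Z+I)y\|$, so $F_w=(Z-I)(Z+I)^{-1}$ is a contraction. □

When $t\le1$, the Schur complement formula makes $Z$ explicit. If $t=1$, let $u$ be a real unit null vector of $G$ and put $h=V^TSu$. If $t=0$, put $h=0$. Since $u^TSu=0$, we get

$$Z=\Lambda^{-1/2}\left(\tau I+V^TSV+\tau^{-1}hh^T\right)\Lambda^{-1/2}.\tag{10}$$

We use the following theorem of Okubo and Ando [7], combined with von Neumann's inequality. If the numerical range of $Z$ lies in a closed disc, then $\|f(Z)\|\le2\max|f|$ for every rational function $f$ without poles in that disc, the maximum being taken over the disc.

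**Theorem 3.** *Let $q\ge1$, and suppose that every $z$ in (9) satisfies $1+|z|^2\le2q\operatorname{Re}z$. Then*

$$\|F_w^k\|\le2\left(\frac{q-1}{q+1}\right)^{k/2}\ \ (k\ge1),\qquad |\eta|^2\le1-\frac2{q+1},\qquad k_w\le3q.\tag{11}$$

*Proof.* The inequality $1+|z|^2\le2q\operatorname{Re}z$ defines a closed disc in the right half-plane. On this disc,

$$\left|\frac{z-1}{z+1}\right|^2=\frac{1+|z|^2-2\operatorname{Re}z}{1+|z|^2+2\operatorname{Re}z}\le\frac{q-1}{q+1}.$$

Taking $f(z)=((z-1)/(z+1))^k$ proves the first claim. The second follows by taking $k$th roots and letting $k\to\infty$. Since $(q-1)/(q+1)\le e^{-2/q}$, we also have $k_w\le\lceil q\ln4\rceil\le3q$. □

## 3. Upper Bounds on the Convergence Factor

The next lemma is a matrix form of Matsaev's inequality for Volterra operators; see Gohberg and Krein [3]. We include a proof.

**Lemma 4.** *We have $\|S\|\le\Phi$, and $c_G$ satisfies the estimates in (5).*

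*Proof.* The spectrum of the Hermitian matrix $iS$ is symmetric about zero. It therefore suffices to bound $x^*(iS)x$ from above for unit vectors $x$, and by continuity we may assume that no entry of $x$ vanishes. We have $x^*(iS)x=\operatorname{tr}(GY)$, where $Y_{jl}=i\operatorname{sgn}(j-l)\bar x_jx_l$. The matrix $Y$ is unitarily similar to the matrix $Y'$ with entries $i\operatorname{sgn}(j-l)|x_j||x_l|$. Its eigenvalues are $\pm\theta_j$, where $\theta_1\ge\dots\ge\theta_{\lfloor n/2\rfloor}\ge0$, with an extra zero if $n$ is odd.

Split $[0,1]$ into consecutive intervals of lengths $|x_j|^2$. Then $Y'$ is the compression, to the corresponding step functions, of the operator

$$f\mapsto i\int_0^1\operatorname{sgn}(s-s')f(s')\,ds'.$$

This operator has the orthonormal eigenbasis $e^{i\pi(2j-1)s}$, $j\in\mathbb Z$, with eigenvalues $2/(\pi(2j-1))$. The min-max principle gives $\theta_j\le2/(\pi(2j-1))$. The trace inequality for Hermitian matrices [5] now yields

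$$\operatorname{tr}(GY)\le\sum_{j\le n/2}\theta_j(\mu_{n+1-j}-\mu_j)\le\Phi.$$

The eigenvalues of $G$ lie in $[0,\alpha]$ and sum to $n$, and the weights $1/(2j-1)$ decrease. Hence

$$\Phi\le\frac{2\alpha}\pi\left(1+\int_1^{n/\alpha}\frac{ds}{2s-1}\right)\le\frac\alpha\pi\left(2+\ln\frac{2n}\alpha\right).$$

It remains to note that $2+\ln2<\pi$ and $n\le r\alpha$. □

**Theorem 5.** *For every real parameter, (11) holds with*

$$q=\frac12\left(\frac\tau\beta+\frac{\Gamma^2}{\beta\tau}\right).$$

*The choice $\tau=\Gamma$ gives $q=\kappa c_G$ and proves (5).*

*Proof.* Take $x$ and $z$ as in (9), and let $x_R$ be the projection of $x$ on $\operatorname{Range}(G)$. Then $z=x_R^*Tx$. The equality $x^*Gx=1$ gives $\|x_R\|^2\le1/\beta$ and $1\le\alpha\|x\|^2$. Since $\|T\|^2\le\tau^2+\Phi^2$,

$$1+|z|^2\le\frac{\alpha\beta+\tau^2+\Phi^2}\beta\|x\|^2\le\frac{\tau^2+\Gamma^2}{\beta\tau}\operatorname{Re}z.$$

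Now apply Theorem 3. □

The term $\Gamma^2/(\beta\tau)$ prevents us from taking $\tau$ small. To reduce it, we choose the imaginary part of $\tau$ so that it cancels $S$ in one direction that has a substantial component along $v_1$.

**Theorem 6.** *There is a real number $\xi$, depending on $G$ and equal to zero when $t=0$, with the following property. For every $\tau_0>0$, the parameter $w=2/(1+\tau_0+i\xi)$ satisfies (11) with*

$$q=(t+1)\left(\frac{4\tau_0}\beta+\frac{9\Gamma^2}{\beta_2\tau_0}\right).$$

*The choice $\tau_0=\frac32\Gamma\sqrt{\beta/\beta_2}$ gives $q=12(t+1)c_G\sqrt{\kappa\kappa_2}$ and proves (6).*

*Proof.* Let $\mathcal V$ be the complex span of $\operatorname{Null}(G)$ and $v_1$, and let $d=t+1$ be its dimension. The compression of $S$ to $\mathcal V$ is skew-Hermitian, so it has an orthonormal eigenbasis. Some member $p$ of this basis satisfies $|p^*v_1|^2\ge1/d$. Denote its eigenvalue by $-i\xi$, so that $|\xi|\le\Phi$. If $t=0$, the compression is $v_1^TSv_1=0$, and $\xi=0$.

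Let $\tau=\tau_0+i\xi$, and take $x$ and $z$ as in (9). Put $a=v_1^*x$ and $\gamma=v_1^*Tx$, and let $x'$ be the component of $x$ orthogonal to $\mathcal V$. Since $x^*Gx=1$,

$$|a|\le\min\{\beta^{-1/2},\|x\|\},\qquad\|x'\|\le\beta_2^{-1/2}.\tag{12}$$

The vector $Tx$ is orthogonal to $\operatorname{Null}(G)$, so its projection on $\mathcal V$ is $\gamma v_1$. By the choice of $p$, we have $p^*S(x-x')=-i\xi\,p^*x$. Therefore

$$\gamma\,p^*v_1=p^*Tx=\tau_0\,p^*x+p^*Sx',$$

which implies

$$|\gamma|\le\sqrt d\left(\tau_0\|x\|+\Phi/\sqrt{\beta_2}\right).$$

Now $z=\bar a\gamma+x'^*Tx$ and $\|T\|\le\tau_0+2\Phi$. Using both bounds on $|a|$ in (12), we get

$$|z|\le\sqrt d\left(\frac{\tau_0}{\sqrt\beta}+\frac\Phi{\sqrt{\beta_2}}\right)\|x\|+\frac{\tau_0+2\Phi}{\sqrt{\beta_2}}\|x\|.$$

Also, $1\le\sqrt\alpha\,\|x\|\le\alpha\|x\|/\sqrt{\beta_2}$. Adding these inequalities and squaring gives

$$1+|z|^2\le d\left(\frac{2\tau_0}{\sqrt\beta}+\frac{3\Gamma}{\sqrt{\beta_2}}\right)^2\|x\|^2\le2q\,\tau_0\|x\|^2=2q\operatorname{Re}z.$$

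So Theorem 3 applies. Inequality (6) follows because $2/(12m+1)\ge1/(7m)$ for $m\ge1$. □

*Remark 7.* The proof works for any unit eigenvector $p$ of the compression with $p^*v_1\ne0$, provided $t+1$ is replaced by $|p^*v_1|^{-2}$. If $t$ is even, the compression is real skew-symmetric of odd order, so it has a null vector. Unless that vector is orthogonal to $v_1$, it yields a bound of this form with a real parameter.

## 4. Slow Convergence for a Prescribed Spectrum

We first show that one large entry of $S$, taken in an eigenbasis of $G$, forces slow convergence. We then construct matrices for which that entry has order $\Phi$. Note that $k_w$ does not depend on the choice of the eigenvectors in $V$.

**Lemma 8.**

*(a) Let $u$ be a real unit null vector of $G$ with $Su\in\operatorname{Range}(G)$, a condition that is automatic when $t=1$. Put $\sigma=v_1^TSu$. Then every real parameter satisfies*

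$$4k_w\ge\frac\tau\beta+\frac{\sigma^2}{\beta\tau}.$$

*(b) Let $t=0$ and $\sigma=v_1^TSv_2$. Then every real parameter satisfies*

$$8k_w\ge\frac\tau\beta+\frac{\beta\beta_2+\sigma^2}{\beta_2\tau}.$$

*(c) If $t\le1$, every complex parameter satisfies $4k_w\ge|v_1^TSv_2|/\sqrt{\beta\beta_2}$.*

*Proof.* For $|\lambda|=1$ and $k=k_w$,

$$(\lambda I-F_w)^{-1}=(\lambda^kI-F_w^k)^{-1}\sum_{j=0}^{k-1}\lambda^{k-1-j}F_w^j,$$

so

$$\|(\lambda I-F_w)^{-1}\|\le2k_w.\tag{13}$$

Taking $\lambda=1$ and using Lemma 2 gives $4k_w\ge\|Z+I\|\ge\|Z\|$.

(a) If $t=1$, the range condition follows from $u^TSu=0$. Take $y=e_1$ in (9). The projection of $x$ on $\operatorname{Range}(G)$ is then $v_1/\sqrt\beta$, and

$$0=u^TTx=\tau u^Tx-(Su)^Tx=\tau u^Tx-\sigma/\sqrt\beta.$$

Hence $\|Z\|\ge\tau\|x\|^2\ge\tau/\beta+\sigma^2/(\beta\tau)$.

(c) Put $K=\Lambda^{-1/2}V^TSV\Lambda^{-1/2}$ and $s=\|K\|$, so that $s\ge|v_1^TSv_2|/\sqrt{\beta\beta_2}$. By (10), $Z-Z^T=2K$, and therefore $\|Z\|\ge s$.

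(b) Here $Z=\tau\Lambda^{-1}+K$, so $4k_w\ge Z_{11}=\tau/\beta$. Choose a unit vector $y$ with $Ky=isy$, and put $\lambda=1-2/(1+is)$. Then $|\lambda|=1$, and by (8),

$$(\lambda I-F_w)(Z+I)y=-\frac{2\tau}{1+is}\Lambda^{-1}y.$$

Moreover, $\|(Z+I)y\|\ge|y^*(Z+I)y|\ge\sqrt{1+s^2}$. Thus (13) gives $4k_w\ge\beta(1+s^2)/\tau$. Adding the two estimates proves (b). □

Call a list of $n$ nonnegative numbers *admissible* if its sum is $n$ and at least two members are positive. The next lemma lets us replace the unit diagonal by a condition on the traces of diagonal blocks.

**Lemma 9.** *Let $X$ be real symmetric. Let $Q_0,\dots,Q_m$ be real orthogonal projectors that sum to $I$ and satisfy $\operatorname{tr}(XQ_j)=\operatorname{rank}Q_j$. Put*

$$\mathcal S(X)=\sum_{j,l}\operatorname{sgn}(j-l)\,Q_jXQ_l.$$

*Given real vectors $u,v$, there is an orthonormal basis in which the matrix $G$ of $X$ has unit diagonal and $|v^TSu|\ge|v^T\mathcal S(X)u|$. On the left, $u$ and $v$ are expressed in the new basis.*

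*Proof.* By the Schur–Horn theorem [5], each $\operatorname{Range}(Q_j)$ has an orthonormal basis in which the compression of $X$ has unit diagonal. Concatenate these bases. As an operator, $S=\mathcal S(X)+\sum_jS_j$, where $S_j$ comes from the $j$th diagonal block. Reversing the $j$th basis changes the sign of $S_j$ and leaves the other terms unchanged. We can therefore arrange that no $v^TS_ju$ has sign opposite to $v^T\mathcal S(X)u$. □

**Lemma 10.** *Take an admissible list and any two of its members. There is a real symmetric matrix $G$ with unit diagonal and this spectrum, and there are real orthonormal eigenvectors $u,v$ for the two chosen members, such that $|v^TSu|\gtrsim\Phi$.*

*Proof.* We may assume that $\Delta=\mu_n-\mu_1>0$.

*Step 1: Fourier blocks.* Index the coordinates by the integers modulo $n$, and let $X=\operatorname{diag}(m_k)$ be the following arrangement of the list. The chosen members are $m_0\le m_1$, and we write $u=e_0$ and $v=e_1$. If $\nu_1\le\dots\le\nu_{n-2}$ are the other members, put $m_k=\nu_{n-k}$ and $m_{1-k}=\nu_{k-1}$ for $2\le k\le n/2$. For odd $n$, the remaining member has index $(n+1)/2$. The gaps $g_k=m_k-m_{1-k}$ are nonnegative for $1\le k\le n/2$. Since $\mu_j\le\nu_j\le\mu_{j+2}$,

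$$g_k\ge\mu_{n-k}-\mu_{k+1}\qquad(2\le k\le n/2).\tag{14}$$

For integers $0\le f\le n/2$, let $Q_f$ project on the Fourier modes of frequencies $\pm f$. Its rank $d_f$ is $1$ if $f=0$ or $f=n/2$, and $2$ otherwise. Its $(j,l)$ entry is $Q_f(j-l)$, where $Q_f(k)=(d_f/n)\cos(2\pi fk/n)$. The diagonal is constant, so the trace condition of Lemma 9 holds. We have

$$\Sigma:=v^T\mathcal S(X)u=\sum_kW_km_k,\qquad W_k=\sum_{f,l}\operatorname{sgn}(f-l)\,Q_f(k-1)Q_l(k).$$

Exchanging $f$ and $l$ shows that $W_{1-k}=-W_k$. Hence $\Sigma=\sum_{1\le k\le n/2}W_kg_k$.

Fix $1\le k\le n/2$. By the formula for the Dirichlet kernel,

$$n\sum_l\operatorname{sgn}(f-l)Q_l(k)=\begin{cases}1,&f=0,\\2\cot(\pi k/n)\sin(2\pi fk/n),&0<f<n/2,\\(-1)^{k-1},&f=n/2.\end{cases}$$

Put $\phi=(2k-1)\pi/(2n)$ and $\psi=\pi/(2n)$. Let $\chi=1$ for even $n$ and $\chi=0$ for odd $n$. Then

$$n^2W_k=1+\chi+2\cot(\phi+\psi)\sum_{0<f<n/2}(\sin4f\phi+\sin4f\psi).$$

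Here $2\sum_f\sin4f\phi=\cot\phi-\chi\tan\phi$, and likewise for $\psi$. The addition formula for the cotangent now gives

$$n^2W_k=\cot\phi\cot\psi+\chi\tan\phi\tan\psi>0.$$

If $2k-1\le3n/4$, then $\phi\cot\phi\ge0.48$ and $\psi\cot\psi\ge0.78$, so $W_k\ge1/(7(2k-1))$. Thus

$$7\Sigma\ge\sum_{1\le 2k-1\le3n/4}\frac{g_k}{2k-1}.\tag{15}$$

Consider the sum in (4). Its first two terms contribute at most $4\Delta/3$. By (14) and (15), the terms $j=k+1$ with $3\le2k-1\le3n/4$ contribute at most $7\Sigma$. The remaining terms have denominators greater than $3n/4$ and contribute at most $2\Delta/3$. Consequently,

$$\Phi\le2\Delta+7\Sigma.\tag{16}$$

Let $\varepsilon>0$ be a small absolute constant, to be fixed in Step 2. If $\Sigma\ge\varepsilon\Delta$, then (16) and Lemma 9 finish the proof.

*Step 2: Three blocks.* Suppose that $\Sigma<\varepsilon\Delta$. By (15), $g_1\le7\varepsilon\Delta$, which excludes $n=2$. It also gives $\nu_{n-2}-\nu_1\le21\varepsilon\Delta$, an inequality that is trivial for $n=3$. By (16), $\Phi\le3\Delta$. With $\Pi=uu^T+vv^T$ and $\theta=m_0-\nu_1$, we can write

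$$X=\nu_1I+\theta\Pi+E,\qquad\|E\|\le21\varepsilon\Delta,\qquad|\theta|\ge(1-21\varepsilon)\Delta.\tag{17}$$

In dimension $d\ge2$, consider the matrix with entries $d^{-1}\sum_fe^{2\pi if(j-l)/d}$, where $f$ runs over $\lceil d/2\rceil$ numbers with unit spacing, symmetric about zero. It is a real orthogonal projector. Its diagonal entries all equal $p=\lceil d/2\rceil/d\in[1/2,2/3]$, and its $(1,2)$ entry is

$$s=\frac{\sin\pi p}{d\sin(\pi/d)}>\frac14.$$

If $d\ge3$, then also $s<2/5$.

Let $P$ be this projector for $d=n$, in an eigenbasis of $X$ that starts with $u,v$. From now on, $p$ and $s$ refer to $P$. Then $\operatorname{tr}(XP)=\operatorname{rank}P\ge2$. Put

$$u_\pm=\frac{u\pm v}{\sqrt2},\qquad f_\pm=\frac{Pu_\pm}{\sqrt{p\pm s}}.$$

The vectors $f_\pm$ are orthonormal eigenvectors of $P\Pi P$ with eigenvalues $p\pm s$, and all other eigenvalues of this matrix vanish. The numbers $p+s$, $p-s$ and $0$ are at least $1/10$ apart. By (17) and the perturbation bound for eigenvectors of separated simple eigenvalues, the compression of $X$ to $\operatorname{Range}(P)$ has an orthonormal eigenbasis that starts with $f_++O(\varepsilon)$ and $f_-+O(\varepsilon)$.

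Build a projector $P'$ inside $\operatorname{Range}(P)$ in the same way, using this basis. Its constant diagonal gives $\operatorname{tr}(XP')=\operatorname{rank}P'$, and $f_+^TP'f_-\ge1/4-O(\varepsilon)$.

The projectors $P'$, $P-P'$, $I-P$ satisfy the hypothesis of Lemma 9. For them, $\mathcal S(I)=0$ and $\|\mathcal S(E)\|\le6\|E\|$. With $U=\Pi P\Pi$ and $U'=\Pi P'\Pi$, expanding the definition gives $\Pi\mathcal S(\Pi)\Pi=UU'-U'U$. Since $Uu_\pm=(p\pm s)u_\pm$ and $\mathcal S(\Pi)$ is skew-symmetric,

$$|v^T\mathcal S(\Pi)u|=|u_+^T\mathcal S(\Pi)u_-|=2s\sqrt{p^2-s^2}\,|f_+^TP'f_-|\ge\frac3{80}-O(\varepsilon).$$

For a sufficiently small absolute constant $\varepsilon$, (17) now gives $|v^T\mathcal S(X)u|\ge\Delta/30\ge\Phi/90$. Lemma 9 completes the proof. □

For larger nullity, the range condition in Lemma 8(a) must be built into the matrix. Call an admissible list *paired* if $t\ge3$, $r\ge3$, and all multiplicities are even after one $0$ and one $\beta$ have been removed.

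**Lemma 11.** *Every paired list is the spectrum of a real symmetric matrix with unit diagonal that satisfies the hypothesis of Lemma 8(a) with $\sigma\gtrsim\Phi$.*

*Proof.* Put $N=n/2$ and $\zeta=e^{2\pi i/N}$. Let $\alpha=\nu_1\ge\dots\ge\nu_{N-1}=0$ be the values of the pairs. Identify $\mathbb R^n$ with $\mathbb C^N$, using the real basis $e^{i\pi/4},e^{-i\pi/4}$ in each coordinate. The vectors $u=N^{-1/2}(1,\dots,1)$ and $v=iu$ have real coordinates $n^{-1/2}(1,1,1,1,\dots)$ and $n^{-1/2}(1,-1,1,-1,\dots)$.

Let $C$ be the real form of the Hermitian matrix with entries $N^{-1}\sum_k\nu_k\zeta^{k(j-l)}$, $0\le j,l<N$. Then $G=C+\beta vv^T$ has unit diagonal and the required spectrum, with $Gu=0$ and $Gv=\beta v$.

The term $\beta vv^T$ contributes $(\beta/n)v$ to $Su$. The $2\times2$ diagonal blocks of $C$ are multiples of the identity and contribute nothing. For the other blocks, use

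$$\sum_{l=0}^{N-1}\operatorname{sgn}(j-l)\zeta^{k(j-l)}=i\cot\frac{\pi k}N-\frac{2\zeta^k}{1-\zeta^k}\,\zeta^{kj}.$$

It follows that $Su\in\sigma v+\operatorname{Range}(C)\subset\operatorname{Range}(G)$, where

$$\sigma=\frac\beta n+\frac1N\sum_{k<N/2}(\nu_k-\nu_{N-k})\cot\frac{\pi k}N\ge\frac16\sum_{k\le N/3}\frac{\nu_k-\nu_{N-k}}k\ge\frac\alpha6.$$

For $j\ge2k+1$, we have $\mu_{n+1-j}-\mu_j\le\nu_k-\nu_{N-k}$. So the terms $j=2k+1$ and $j=2k+2$ of (4) with $1\le k\le N/3$ sum to $O(\sigma)$. The other terms sum to $O(\alpha)$. Hence $\Phi\lesssim\sigma$. □

**Theorem 12.** *Fix an admissible list, and consider the real symmetric matrices with unit diagonal and this spectrum. Put $\delta=\beta_2$ if $t=0$, and $\delta=\beta$ otherwise.*

*(a) All these matrices satisfy*

$$k_w\lesssim\frac\tau\beta+\frac{\Gamma^2}{\delta\tau}\qquad\text{for every }0<w<2.\tag{18}$$

*If $t\le1$ or the list is paired, one of them satisfies the reverse inequality for all $0<w<2$ simultaneously.*

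*(b) If $t\le1$, each of these matrices has a complex parameter with $k_w\lesssim c_G\sqrt{\kappa\kappa_2}$. One of them satisfies $k_w\gtrsim c_G\sqrt{\kappa\kappa_2}$ for all complex parameters.*

*Proof.* The upper bounds follow from Theorems 5 and 6. The first term of (4) gives $\alpha\le\mu_1+\pi\Phi/2$. Thus $\Gamma\lesssim\Phi$ when $t\ge1$, and $\Gamma\lesssim\sqrt{\beta\beta_2}+\Phi$ when $t=0$.

For (a) with $t=0$, apply Lemma 10 to the members $\beta,\beta_2$ and use Lemma 8(b). For $t=1$, apply it to $0,\beta$ and use Lemma 8(a). For a paired list, use Lemmas 11 and 8(a). For (b), apply Lemma 10 to $\beta,\beta_2$, and combine Lemma 8(c) with $k_w\ge1$. □

The minimum of the right side of (18) over $\tau>0$ is $2\Gamma/\sqrt{\beta\delta}$. This proves the table in Section 1. When $t=1$ and $\beta$ is isolated, the lower bound for real parameters also holds for the asymptotic rate.

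**Corollary 13.** *There is an absolute constant $C_0$ with the following property. If $t=1$ and $\beta_2\ge C_0\beta$, the matrix constructed in Theorem 12(a) satisfies*

$$1-|\eta|\asymp\frac{\beta\tau}{\tau^2+\Gamma^2}\le\frac1{2\kappa c_G}\qquad\text{for all }0<w<2.$$

*Proof.* Write (10) as $Z=\Lambda^{-1/2}Y\Lambda^{-1/2}$. Since $|h_1|=|\sigma|\asymp\Gamma$, we have

$$Y_{11}=\tau+\frac{\sigma^2}\tau\asymp\tau+\frac{\Gamma^2}\tau,\qquad\|Y\|\le\tau+\Phi+\frac{\Phi^2}\tau\lesssim Y_{11}.$$

As $Z_{11}=Y_{11}/\beta$, it follows that $\|Z-Z_{11}e_1e_1^T\|\lesssim Z_{11}\sqrt{\beta/\beta_2}$. For large $C_0$, this norm is at most $Z_{11}/3$. The Bauer–Fike theorem [5] and continuity of eigenvalues then give an eigenvalue $z$ of $Z$ with $|z-Z_{11}|\le Z_{11}/3$. By (8), $1-|\eta|\le2/|z+1|\le3/Z_{11}$. Theorem 5 gives the opposite estimate. □

In particular, (6) is false for singular matrices if only real parameters are allowed.

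## 5. Concluding Remarks

The closest earlier results are those of Dax [2], Oswald [8], and Oswald and Zhou [9, 10], together with the bounds for $w=1$ of Sun and Ye [11] and Yu and Diakonikolas [13]. Their spectral estimates control a single iteration through the norm of a triangular part of $G$. Theorem 5 belongs to the same family, and its gain comes from the classical inequality in Lemma 4. The logarithm can also be removed by reordering the equations [10], whereas here the order is fixed.

The main contributions are Theorem 6 and the lower bounds for prescribed spectra. Square-root rates are classical for consistently ordered matrices and, by a theorem of Kahan, for Stieltjes matrices; see [12]. The study of SOR eigenvalues through the form $x^*Lx$ is also classical [1], and Hansen and Hochstenbach [4] use a field of values to bound $\rho(F_w)$. Complex relaxation parameters appear already in Kredell [6]. Theorem 6 requires no sign pattern or special ordering, and we are not aware of an earlier SOR bound in terms of $\sqrt{\beta\beta_2}$.

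Some limitations remain. For $t\ge1$, the number $\xi$ in Theorem 6 depends on eigenvectors of $G$; for $t=1$ it equals $\pm v_1^TSu$. We do not claim that the factor $t+1$ is optimal. For $t\ge2$, sharpness is proved only for paired spectra and real parameters. Finally, except in Corollary 13, the lower bounds concern the iteration count $k_w$ rather than $|\eta|$.
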